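# PROJECTION AND CONTRACTION METHODS FOR PSEUDOMONOTONE PROJECTION EQUATIONS WITHOUT A SOLVABILITY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun's projection and contraction method converges for a continuous pseudomonotone mapping on a closed convex subset of $R^n$, provided that a solution exists. In this paper that proviso is removed. With one more test in the line search, the iterates converge to a solution if there is one. Otherwise they tend to infinity, and all their limiting directions are solutions at infinity. With a further averaging and doubling rule, the direction itself converges. Two examples show that the original method has neither of these directional properties.

## 1. Introduction

In [19], Sun extended a step-size rule of He [9] from linear programming to nonlinear projection equations. He proved that the resulting projection and contraction method, ALGORITHM C, converges when the mapping is continuous and pseudomonotone and a solution exists. Later work gave other step-size rules [18, 20] and complexity bounds [6], and replaced pseudomonotonicity by Minty or weak Minty conditions [1, 15, 22]. All of these results assume a solution, because their proofs measure progress by the distance to it.

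Less is known without that assumption. For pseudomonotone mappings, Wang, Xiu and Zhang [21] modified the extragradient method so that the norms of the iterates tend to infinity exactly when there is no solution. Kiwiel and Murty [10] obtained a similar alternative for steepest descent on quasiconvex functions. These results do not describe the direction of escape, which is what supplies an infeasibility certificate.

The results on directions that we know of require monotonicity or nonexpansiveness. Pazy [14] found the limiting direction of a nonexpansive iteration whose minimal displacement is nonzero, and this underlies the infeasibility tests of [3, 4]. Homogeneous embeddings serve the same purpose for monotone complementarity problems [2, 12]. The closest work is that of Ryu [17]. He interpreted the limiting directions of a nonexpansive iteration as fixed points at infinity, and showed that the direction need not converge. Accelerated rates in the nonexpansive setting are given in [13]. This theory does not apply to Sun's iteration, which is not nonexpansive in general.

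In this paper we assume only that the mapping is continuous and pseudomonotone on a closed convex subset of $R^n$. We give two methods, and both converge to a solution whenever one exists.

ALGORITHM I differs from ALGORITHM C only by a cap on the trial step. If there is no solution, its iterates tend to infinity and each limiting direction is a solution at infinity in the sense of Definition 2 below.

ALGORITHM II adds an averaging and doubling rule, which uses no new projection operator. If there is no solution, the directions of its iterates converge to one solution at infinity. Thus the whole sequence always converges in the cosmic closure of $R^n$ [16, Chapter 3]. To our knowledge both directional results are new even for Lipschitz pseudomonotone mappings.

Let $X\subset R^n$ be nonempty, closed and convex, let $P_X$ be the Euclidean projection onto $X$, and let $F:X\to R^n$. The problem is

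$$x-P_X[x-F(x)]=0. \tag{1.1}$$

Its solution set $X^*$, which may be empty, consists of the points $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. For $\beta>0$ put

$$e(x,\beta)=x-P_X[x-\beta F(x)]. \tag{1.2}$$

**Definition 1.** $F$ is pseudomonotone over $X$ if, for $x,y\in X$,

$$F(y)^T(x-y)\ge0\quad\text{implies}\quad F(x)^T(x-y)\ge0. \tag{1.3}$$

It is quasimonotone if this is required only when the first inequality is strict. It is monotone if $[F(x)-F(y)]^T(x-y)\ge0$ for all $x,y\in X$.

**Definition 2.** Let $X^\infty$ be the recession cone of $X$. A *solution at infinity* of (1.1) is a nonzero element of the closed convex cone

$$K=\{u\in X^\infty \mid F(y)^Tu\le0\ \text{ for all } y\in X\}. \tag{1.4}$$

For a pseudomonotone $F$, every $x^*\in X^*$ satisfies

$$F(y)^T(y-x^*)\ge0\quad\text{for all } y\in X, \tag{1.5}$$

and (1.4) is the limit of this condition as $x^*$ recedes in the direction $u$. The cone $K$ is familiar from existence theory [5]. For the complementarity problem $X=R^n_+$, a solution at infinity proves that no $y\ge0$ has $F(y)>0$. It does not by itself exclude ordinary solutions.

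## 2. Basic Preliminaries

From now on $F$ is continuous and pseudomonotone over $X$. We place the origin at the starting point, so that $x^0=0\in X$, and write $B(R)=\{x\in X\mid \|x\|\le R\}$.

**Lemma 1.** *For each nonempty compact convex $Y\subset X$ there is $w\in Y$ such that*

$$F(y)^T(y-w)\ge0\quad\text{for all } y\in Y. \tag{2.1}$$

*Proof.* By the Hartman–Stampacchia theorem [8], some $w\in Y$ satisfies $F(w)^T(y-w)\ge0$ for all $y\in Y$. Apply (1.3). ∎

**Lemma 2.** *Let $v\in R^n$ and $x,z\in X$. Then*

(i) $[v-P_X(v)]^T[z-P_X(v)]\le0$, *and $P_X$ is nonexpansive;*

(ii) $u^TP_X(v)\ge u^Tv$ *for all $u\in X^\infty$;*

(iii) $\|e(x,\beta)\|/\beta$ *is nonincreasing in $\beta>0$.*

Part (i) is standard, (ii) is (i) with $z=P_X(v)+u$, and (iii) is proved in [7].

**Lemma 3.** *Fix $c\ge2$. For $R\ge1$, let $\omega(R)$ be the supremum of $\mathrm{dist}(w,K)/R$ over all $w\in B(cR)$ such that $F(y)^T(y-w)\ge0$ for every $y\in B(\sqrt R)$. Then $\omega(R)\to0$ as $R\to\infty$.*

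*Proof.* Otherwise there are $R_i\to\infty$ and admissible points $w^i$ with $w^i/R_i\to u\notin K$. Since $w^i\in X$, we have $u\in X^\infty$. Each fixed $y\in X$ satisfies $F(y)^T(y-w^i)\ge0$ for large $i$. Dividing by $R_i$ gives $F(y)^Tu\le0$. Hence $u\in K$, a contradiction. ∎

We next recall the iteration of [19], with a cap $r$ added to its line search. Fix $\eta,\alpha\in(0,1)$ and $0<\Delta_1\le\Delta_2<2$. For $x\in X\setminus X^*$ define

$$q(x,\beta)=1-\frac{\beta\,[F(x)-F(x-e(x,\beta))]^Te(x,\beta)}{\|e(x,\beta)\|^2}. \tag{2.2}$$

Let $s(x)=1$ if $q(x,1)\ge\eta$, and let $s(x)=(1-\eta)/(1-q(x,1))$ otherwise.

**STEP$(x,r)$**, for $x\in X\setminus X^*$ and $r\in[1,\infty]$

1. Let $\beta$ be the first of $s(x),\ \alpha s(x),\ \alpha^2s(x),\dots$ such that
$$q(x,\beta)\ge\eta\quad\text{and}\quad\|e(x,\beta)\|\le r. \tag{2.3}$$
2. Put $e=e(x,\beta)$, $y=x-e$ and $d=e-\beta[F(x)-F(y)]$. Put $\bar\eta=\min\{1,q(x,1)\}$ if $\beta=1$, and $\bar\eta=\eta$ otherwise.
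3. Choose $\gamma\in[\Delta_1,\Delta_2]$ and set
$$\sigma=\gamma\bar\eta\beta\|e\|^2/\|d\|^2,\qquad x^+=P_X[x-\sigma F(y)]. \tag{2.4}$$

**ALGORITHM C** of [19] consists of repeating STEP$(x^k,\infty)$.

Since $d^Te=q(x,\beta)\|e\|^2\ge\bar\eta\|e\|^2$, the vector $d$ is nonzero. With each step we associate the number

$$\delta=\gamma(2-\gamma)\bar\eta^2\|e\|^4/\|d\|^2. \tag{2.5}$$

**Lemma 4.** *The line search is finite. On each compact $S\subset X\setminus X^*$, $\delta$ has a positive lower bound independent of $r$ and $\gamma$. If $F$ is $L$-Lipschitz with $L>0$, then*

$$\delta\ge c_L\min\{1,\|e(x,1)\|^2\}, \tag{2.6}$$

*where $c_L>0$ depends only on $L,\eta,\alpha,\Delta_1,\Delta_2$.*

*Proof.* On $S$ we have $\|e(x,1)\|\ge\varepsilon$ and $\|F(x)\|\le M$ for some $\varepsilon,M>0$. Lemma 2 gives $\beta\varepsilon\le\|e(x,\beta)\|\le\beta M$ for $\beta\le1$. Thus all trial points lie in one compact set, and

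$$1-q(x,\beta)\le\|F(x)-F(x-e(x,\beta))\|/\varepsilon .$$

It follows that $\inf_Ss(x)>0$. By uniform continuity, there is also $\bar\beta>0$ such that (2.3) holds for all $x\in S$, $r\ge1$ and $\beta\le\bar\beta$. The accepted $\beta$ is therefore at least $\min\{\inf_Ss(x),\alpha\bar\beta\}$. So $\|e\|$ is bounded away from zero, while $\|d\|$ is bounded above. This proves the first two assertions.

In the Lipschitz case $1-q(x,\beta)\le\beta L$. Put $\beta_L=\min\{1,(1-\eta)/L\}$. If the first trial is accepted, or the last rejected trial fails the first test in (2.3), then $\beta\ge\alpha\beta_L$. If the last rejected trial fails the second test, then $\|e\|\ge\alpha$ by Lemma 2(iii). In every case $\|e\|\ge\alpha\beta_L\min\{1,\|e(x,1)\|\}$. Together with $\|d\|\le(1+L)\|e\|$, this gives (2.6). ∎

## 3. Algorithms and Convergence Properties

The first two theorems are essentially Theorems 4 and 5 of [19]. We prove them in a form that does not presuppose a solution.

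**Theorem 1.** *Every step satisfies, for all $z\in X$,*

$$\|x^+-z\|^2\le\|x-z\|^2-2\sigma F(y)^T(y-z)-\delta. \tag{3.1}$$

*In particular,*

$$\|x^+-x\|\le2\|e\|,\qquad u^T(x^+-x)\ge0\quad\text{for all } u\in K. \tag{3.2}$$

*Proof.* Lemma 2(i), applied to (2.4), gives

$$\|x^+-z\|^2\le\|x-z\|^2-\|x^+-x\|^2-2\sigma F(y)^T(x^+-z).$$

Applied to $y=P_X[x-\beta F(x)]$, it gives $\beta F(y)^T(x^+-y)\ge d^T(x^+-y)$. With $\tau=\sigma/\beta$ we obtain

$$\begin{aligned}\|x^+-x\|^2+2\sigma F(y)^T(x^+-y)&\ge\|x^+-x\|^2+2\tau d^T(x^+-x)+2\tau d^Te\\&\ge-\tau^2\|d\|^2+2\tau\bar\eta\|e\|^2=\delta .\end{aligned}$$

This proves (3.1). The choice $z=y$ yields $\|x^+-y\|\le\|e\|$, and hence the first part of (3.2). For $u\in K$ and $t>0$, the choice $z=y+tu$ yields $\|x^+-z\|^2\le\|x-z\|^2$. Expanding, dividing by $t$ and letting $t\to\infty$ gives the second part. ∎

We write $y^k,e^k,\sigma_k,\delta_k$ for the quantities of the step taken from $x^k$. Every algorithm stops if $x^k\in X^*$, so only infinite sequences need to be considered.

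**Theorem 2.** *Let $\{x^k\}$ be produced by consecutive steps, from any point of $X$ and with any caps in $[1,\infty]$. The sequence is bounded if and only if $X^*\ne\emptyset$, and in that case it converges to a point of $X^*$.*

*Proof.* If $X^*\neq\emptyset$, the sequence is bounded by (1.5) and (3.1).

Conversely, suppose it is bounded. Then all $y^k$ lie in some $B(R)$. Take $w$ from Lemma 1 for this set. By (3.1) with $z=w$, we have $\sum\delta_k<\infty$. By Lemma 4 the closure of $\{x^k\}$ must meet $X^*$, so some cluster point $\bar x$ lies in $X^*$. By (1.5) and (3.1), $\|x^k-\bar x\|$ is nonincreasing. Hence $x^k\to\bar x$. ∎

Our first method only caps the trial step.

**ALGORITHM I**

For $k=0,1,\dots$, while $x^k\notin X^*$, perform STEP$(x^k,\sqrt{1+\|x^k\|})$ and set $x^{k+1}=x^+$.

When $X^*=\emptyset$, no single point is approached by all the steps. We will instead divide a long run into a bounded number of pieces and use Lemma 1 to find a reference point for each piece.

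**Theorem 3.** *Suppose that $X^*=\emptyset$. Let $\{x^k\}$ be produced from $x^0=0$ by consecutive steps with caps in $[1,\infty]$, and put $R_k=\max_{i\le k}\|x^i\|$.*

(i) *If $\|e^k\|=O(R_k)$, then $\|x^k\|\to\infty$.*

(ii) *If $\|e^k\|=o(R_k)$, then moreover $\|x^k\|/R_k\to1$ and*

$$\mathrm{dist}(x^k,K)^2+\sum_{i<k}\delta_i=o(\|x^k\|^2). \tag{3.3}$$

*Proof.* By Theorem 2, $R_k\to\infty$. Let $\Pi$ be the orthogonal projector onto $V=\mathrm{span}\,K$. Choose a basis $u_1,\dots,u_l$ of $V$ in $K$. Since $\sum_i|u_i^Tg|$ is a norm on $V$, a suitable positive multiple $\bar u$ of $\sum_i u_i$ satisfies $\|\Pi g\|\le\bar u^Tg$ whenever all $u_i^Tg\ge0$. (If $V=\{0\}$, take $\bar u=0$.) Put $h_k=\bar u^Tx^k$ and $H=\|\bar u\|$. By (3.2),

$$\|\Pi(x^k-x^i)\|\le h_k-h_i\quad(i\le k),\qquad 0\le h_k\le H\|x^k\|. \tag{3.4}$$

(i) Suppose that some subsequence is bounded. The nondecreasing sequence $h_k$ is then bounded, and so is $\Pi x^k$.

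Choose $c\ge2$ such that $y^0,\dots,y^T\in B(cR_T)$ for all large $T$. There are arbitrarily large $T$ with $\|x^T\|=R_T=:R$. For such a $T$, take $w$ from Lemma 1 for $B(cR)$, and write $x=x^T$ for the $T$-th iterate. By (3.1), $\|x-w\|\le\|w\|$. Since $P_K(w)\in V$, Lemma 3 gives

$$R^2\le2w^Tx\le2\omega(R)R^2+2cR\,\|\Pi x\|=o(R^2),$$

which is impossible.

(ii) Fix $\theta>0$ and a large index $N$. Put

$$R=R_N,\qquad b=\max\{\sqrt R,\ \|e^0\|,\dots,\|e^N\|\}.$$

Then $b=o(R)$ as $N\to\infty$, so we may assume $b\le R$.

Divide the indices $0,\dots,N$ into consecutive pieces as follows. A piece beginning at $i$ ends at the first $i'\le N$ with $h_{i'}-h_i>\theta R$, or at $i'=N$ if there is no such index. The next piece begins at $i'$. By (3.4), there are at most $1+H/\theta$ pieces.

Consider one piece, and put $g=x^{i'}-x^i$ and $p=P_K(x^i)$. Take $w$ from Lemma 1 for

$$Y=\mathrm{conv}\big(B(\sqrt R)\cup\{y^k\mid i\le k<i'\}\big).$$

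Summing (3.1) with $z=w$ gives

$$\|x^{i'}\|^2-\|x^i\|^2+\sum_{k=i}^{i'-1}\delta_k\le2w^Tg. \tag{3.5}$$

We locate $w$ in two ways. First, $\|w\|\le R+b\le2R$, so Lemma 3 with $c=2$ gives $\|w-P_K(w)\|\le\omega(R)R$.

Second, $w=(1-t)y'+ty''$ with $t\in[0,1]$, $y'\in B(\sqrt R)$ and $y''$ a convex combination of the points $y^k$, $i\le k<i'$. For these $k$, (3.4) gives $\|\Pi(y^k-x^i)\|\le\theta R+b$. Hence $\|\Pi(w-tx^i)\|\le\theta R+b$. The map $P_K$ is nonexpansive and positively homogeneous, and $P_K=P_K\circ\Pi$. Therefore

$$\|P_K(w)-tp\|\le\theta R+b.$$

Now $P_K(w)-tp\in V$ and $\|g\|\le2R$, while $p^Tg\ge0$ by (3.2). Using (3.4) we get

$$\begin{aligned}w^Tg&=[w-P_K(w)]^Tg+[P_K(w)-tp]^T\Pi g+t\,p^Tg\\&\le2\omega(R)R^2+(\theta R+b)(h_{i'}-h_i)+p^Tg.\end{aligned} \tag{3.6}$$

On the other hand,

$$\mathrm{dist}(x^{i'},K)^2\le\|x^{i'}-p\|^2=\mathrm{dist}(x^i,K)^2+\|x^{i'}\|^2-\|x^i\|^2-2p^Tg.$$

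Inserting (3.5) and (3.6) cancels the term $p^Tg$ and leaves

$$\mathrm{dist}(x^{i'},K)^2+\sum_{k=i}^{i'-1}\delta_k\le\mathrm{dist}(x^i,K)^2+4\omega(R)R^2+2(\theta R+b)(h_{i'}-h_i).$$

Adding over the pieces, we find

$$\frac1{R^2}\Big[\mathrm{dist}(x^N,K)^2+\sum_{k<N}\delta_k\Big]\le4\Big(1+\frac H\theta\Big)\omega(R)+2H\Big(\theta+\frac bR\Big). \tag{3.7}$$

Let $N\to\infty$ and then $\theta\to0$. It follows that the left side of (3.7) tends to zero.

It remains to compare $\|x^N\|$ with $R_N$. Since $\|P_K(x)\|=\max\{u^Tx\mid u\in K,\ \|u\|\le1\}$, (3.2) shows that $\|P_K(x^k)\|$ is nondecreasing. Choose $k\le N$ with $\|x^k\|=R_N$. Then $R_k=R_N$, and $k\to\infty$ as $N\to\infty$. Hence

$$\|x^N\|\ge\|P_K(x^N)\|\ge\|P_K(x^k)\|\ge R_N-\mathrm{dist}(x^k,K)=(1-o(1))R_N.$$

This proves (ii). ∎

**Corollary 1.** *If $X^*\ne\emptyset$, ALGORITHM I converges to a solution. If $X^*=\emptyset$, then $\|x^k\|\to\infty$ and every cluster point of $x^k/\|x^k\|$ is a solution at infinity.*

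*Proof.* The cap gives $\|e^k\|\le\sqrt{1+R_k}$. Apply Theorems 2 and 3. ∎

**Remark 1.** We always have $\|e^k\|\le\|F(x^k)\|$. So Theorem 3(i) covers the unmodified ALGORITHM C when $\|F(x)\|=O(\|x\|)$ at infinity, in particular when $F$ is Lipschitz. Theorem 3(ii) covers it when $\|F(x)\|=o(\|x\|)$.

For monotone mappings we also obtain an analogue of Pazy's theorem [14]. Let $N_X$ be the normal cone mapping. If $F$ is monotone, then $A=F+N_X$ is maximal monotone, and the closure of its range is convex [16, Chapter 12]. Let $v$ be the element of least norm in this closure.

**Theorem 4.** *Suppose that $F$ is monotone and $X^*=\emptyset$. For ALGORITHM I, put $t_k=\sum_{i<k}\sigma_i$. Then $t_k\to\infty$ and $x^k/t_k\to-v$.*

*Proof.* Let $z\in X$ and $p\in A(z)$. By monotonicity, $F(y^k)^T(y^k-z)\ge p^T(y^k-z)$. By Corollary 1 and the cap, $\|y^k-z\|/\|x^k-z\|\to1$. Thus (3.1) gives

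$$\|x^{k+1}-z\|\le\|x^k-z\|+(1+o(1))\sigma_k\|p\|.$$

Since $\|x^k\|\to\infty$, we get $t_k\to\infty$. Taking the infimum over $z$ and $p$ then gives $\limsup\|x^k\|/t_k\le\|v\|$.

Every $p$ in the range of $A$ satisfies $v^Tp\ge\|v\|^2$. Hence $v^TF(y)\ge\|v\|^2$ on $X$, and, by scaling, $v^T\zeta\ge0$ for every normal vector $\zeta$ of $X$. Since $x^k-x^{k+1}\in\sigma_kF(y^k)+N_X(x^{k+1})$, it follows that $-v^Tx^k\ge t_k\|v\|^2$. Therefore

$$\|x^k/t_k+v\|^2\le\|x^k/t_k\|^2-\|v\|^2,$$

and the upper limit of the right side is at most zero. ∎

In general the directions in Corollary 1 do not converge (see Example 1). The next method makes them converge by obtaining almost all growth of the norm from doublings along the current ray. To decide when to double, it averages the two ends of a block of steps. Such averaging is used for another purpose in the lookahead method [23]. Put

$$r_j=2^{j/2},\qquad \ell_j=2^j/(j+1)^2,\qquad j=0,1,\dots$$

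**ALGORITHM II**

Set $a=x^0=0$, $j=0$ and $N_0=1$. For $k=0,1,\dots$, while $x^k\notin X^*$, do

1. Perform STEP$(x^k,r_j)$, obtaining $x^+$.
2. If $\|x^+-a\|<r_j$, set $x^{k+1}=x^+$ and pass to the next $k$.
3. Put $m=(a+x^+)/2$. If $\|m\|\le N_j$, set $x^{k+1}=a=m$ and pass to the next $k$.
4. Record $m^j=m$ and $u^j=m/\|m\|$. Set
$$N_{j+1}=2\|m\|+\ell_{j+1},\qquad x^{k+1}=a=P_X(2m),$$
and increase $j$ by one.

We call $a$ the *anchor*. A *block* consists of the iterations from one assignment of the anchor to the next. *Stage $j$* consists of the iterations begun with that value of $j$.

**Theorem 5.** *ALGORITHM II has the following properties.*

(i) *If some stage never ends, then $\{x^k\}$ converges to a point of $X^*$.*

(ii) *If stage $j$ ends, then $B(\ell_j/2)$ contains no solution, $2^ju^j\in X$, and*

$$F(z)^Tu^j\le4\cdot2^{-j/2}\,\|F(z)\|\quad\text{for all } z\in B(2^{j/2}/4). \tag{3.8}$$

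(iii) *If $F$ is $L$-Lipschitz and $0<\varepsilon\le1$, then stages $0,\dots,j$ contain at most $683\cdot4^j/(c_L\varepsilon^2)$ iterations with $\|e(x^k,1)\|\ge\varepsilon$.*

*Proof.* Since $0\in X$, we have $\|P_X(2m)\|\le2\|m\|$. So the first anchor of stage $j$, which we call $\hat a$, satisfies $\|\hat a\|\le N_j-\ell_j$. Throughout the stage,

$$\|a\|\le N_j,\qquad\|x^k-a\|<r_j,\qquad\|y^k-a\|<2r_j. \tag{3.9}$$

By (3.2), the midpoint of a completed block with anchor $a$ satisfies

$$r_j/2\le\|m-a\|\le3r_j/2. \tag{3.10}$$

Hence $2N_j<N_{j+1}\le2N_j+3r_j+\ell_{j+1}$. The numbers $\nu_j=2^{-j}N_j$ therefore increase, and

$$1\le\nu_j\le1+\sum_{i\ge0}\Big(\frac32\,2^{-i/2}+\frac1{(i+2)^2}\Big)<7. \tag{3.11}$$

Suppose that $z\in X$ satisfies $F(y^k)^T(y^k-z)\ge0$ for all $k$ in a completed block. From (3.1) and the identity

$$\|m-z\|^2=\tfrac12\|a-z\|^2+\tfrac12\|x^+-z\|^2-\|m-a\|^2$$

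we obtain

$$\|m-z\|^2\le\|a-z\|^2-\|m-a\|^2-\frac12\sum_{k\text{ in the block}}\delta_k. \tag{3.12}$$

(i) Take $w$ from Lemma 1 for $B(N_j+2r_j)$. By (3.9), inequality (3.12) holds with $z=w$ for every completed block of stage $j$. By (3.10), each such block decreases $\|a-w\|^2$ by at least $r_j^2/4$, so there are only finitely many. If the stage never ends, its last block is an infinite bounded sequence of consecutive steps. Theorem 2 then applies.

(ii) Let $x^*\in X^*$. By (1.5) and (3.12), $\|m^j-x^*\|\le\|\hat a-x^*\|$. Thus

$$N_j<\|m^j\|\le N_j-\ell_j+2\|x^*\|,$$

which gives $\|x^*\|>\ell_j/2$. Also $2^ju^j\in X$, because $0,m^j\in X$ and $\|m^j\|>2^j$.

Now let $z\in B(r_j/4)$ and consider the last block of the stage, for which $\|m^j\|>\|a\|$. If (3.12) held for this $z$, expanding it would give

$$\|m^j-a\|^2<2z^T(m^j-a).$$

By (3.10) this would force $\|z\|>r_j/4$. So some $k$ in the block has $F(y^k)^T(z-y^k)>0$, and (1.3) gives $F(z)^T(y^k-z)\le0$. By (3.9) and (3.10),

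$$F(z)^Tm^j\le F(z)^T(m^j-y^k)+F(z)^Tz\le\Big(\frac72+\frac14\Big)r_j\|F(z)\|.$$

Division by $\|m^j\|>2^j$ proves (3.8).

(iii) Take $w$ as in (i). Sum (3.12) over the completed blocks of stage $j$, and (3.1) over an unfinished block if there is one. The sum of the $\delta_k$ over the stage is then at most

$$2\|\hat a-w\|^2\le2(2N_j+2r_j)^2\le512\cdot4^j.$$

Add these bounds over the stages and use (2.6). ∎

We can now prove the main result.

**Theorem 6.** *Let $F$ be continuous and pseudomonotone over the nonempty closed convex set $X\subset R^n$, and let $\{x^k\}$ be generated by ALGORITHM II.*

(i) *If $X^*\ne\emptyset$, the algorithm stops at a solution or $\{x^k\}$ converges to one.*

(ii) *If $X^*=\emptyset$, there is a solution at infinity $u$ such that*

$$\|x^k\|\to\infty\quad\text{and}\quad x^k/\|x^k\|\to u\qquad\text{as } k\to\infty.$$

*Proof.* (i) Since $\ell_j\to\infty$, Theorem 5(ii) shows that only finitely many stages can end. Apply Theorem 5(i).

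(ii) By Theorem 5(i), every stage ends. Let $u$ be a cluster point of the unit vectors $u^j$. Since $2^ju^j\in X$, we have $u\in X^\infty$. By (3.8), $F(z)^Tu\le0$ for every $z\in X$. Thus $u\in K$.

Let $\nu=\lim\nu_j$, which lies in $[1,7]$ by (3.11). Let $j(k)$ and $a^k$ be the stage and the anchor at the beginning of iteration $k$, and put $z^k=2^{-j(k)}a^k$. By (3.9), $\|z^k\|\le\nu$.

We claim that $u^Tz^k$ is nondecreasing. By (3.2), the midpoint of each completed block satisfies $u^Tm\ge u^Ta$. At a doubling, Lemma 2(ii) gives $u^TP_X(2m)\ge2u^Tm$, while $j$ increases by one. This proves the claim.

At the beginning of stage $j+1$,

$$u^Tz^k\ge2^{-j}\|m^j\|\,u^Tu^j,\qquad\text{where } 2^{-j}\|m^j\|>\nu_j.$$

Along a subsequence we have $u^Tu^j\to1$. Since $u^Tz^k$ is nondecreasing and at most $\nu$, the whole sequence $u^Tz^k$ tends to $\nu$. Consequently

$$\|z^k-\nu u\|^2\le2\nu^2-2\nu\,u^Tz^k\to0.$$

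Finally, $\|x^k-a^k\|<2^{j(k)/2}$ by (3.9). Hence $2^{-j(k)}x^k\to\nu u$, which gives both assertions. ∎

**Remark 2.** The constants in Theorem 5 do not depend on $n$, and (3.8) involves no modulus of continuity. Inequality (3.8) measures how nearly $u^j$ satisfies the inequalities in (1.4). We claim no rate for $\|u^j-u\|$, and no gain in speed over ALGORITHM C on solvable problems.

**Remark 3.** When $X^*=\emptyset$, Theorem 3 and Theorem 6(ii) also hold for continuous quasimonotone $F$. The proof of (3.8) uses (1.3) only with a strict first inequality. Lemma 1 is needed only for sets $Y$ containing some $B(R)$ with $R>0$, and these have the same affine hull as $X$.

For such a $Y$, take $w\in Y$ with $F(w)^T(y-w)\ge0$ on $Y$. This affine function of $y$ cannot vanish identically on $Y$, since then $w\in X^*$. So it is positive on a dense subset of $Y$, and (2.1) follows from quasimonotonicity and continuity.

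## 4. Examples

The two examples below are analytic; no numerical experiments are reported. In both, $X=R^2$ and $X^*=\emptyset$. The first shows that the directions of ALGORITHMS C and I need not converge, even for a bounded Lipschitz mapping. The second shows that the cap in Corollary 1 cannot be dropped.

**Example 1.** Put

$$\psi(\xi)=\sqrt{1+\xi^2},\qquad g(t)=\frac t4\sin\big(\ln\sqrt{1+t^2}\big).$$

Since $|\psi'|<1$ and $|g'|\le1/2$, the equation $x_2=t+\psi(x_1-g(t))$ has a unique root $t(x)$, which is Lipschitz in $x$. Define

$$\xi(x)=x_1-g(t(x)),\qquad F(x)=\big(\psi'(\xi(x)),\,-1\big).$$

This mapping is bounded, Lipschitz and nowhere zero. The sets

$$C_t=\{z\mid t(z)\ge t\}=\{z\mid z_2\ge t+\psi(z_1-g(t))\}$$

are convex, and $F(x)$ is an outer normal of $C_{t(x)}$ at $x$. If $F(y)^T(x-y)\ge0$, then $x$ is not interior to $C_{t(y)}$, so $t(x)\le t(y)$. Hence $y\in C_{t(x)}$ and $F(x)^T(x-y)\ge0$. Thus $F$ is pseudomonotone. Its cone is $K=\{u\mid |u_1|\le u_2\}$.

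For ALGORITHM C or I we have $\|e^k\|\le\sqrt2$. So the steps are bounded, and Theorem 3(ii) gives $x_2^k\to\infty$. Suppose that the direction converges. Then $x_1^k/x_2^k\to\lambda$ for some $\lambda\in[-1,1]$.

Assume first that $\lambda\ge0$. There are arbitrarily large $S$ with $g(t)\le-t/8$ on $[S/2,3S]$. As $S\to\infty$ through these values, $y_1^k-g(y_2^k)\to+\infty$ uniformly over the iterates with $x_2^k\in[S,2S]$. Since

$$|y_1-g(y_2)-\xi(y)|\le\tfrac12\psi(\xi(y))\le\tfrac12(1+|\xi(y)|),$$

it follows that $\psi'(\xi(y^k))\to1$ uniformly over the same iterates. By (2.4), the first coordinate changes by $-(1+o(1))S$ while the second passes from $S$ to $2S$. This contradicts $x_1^k/x_2^k\to\lambda\ge0$. The case $\lambda<0$ is excluded in the same way, using intervals on which $g(t)\ge t/8$.

**Example 2.** Let $G(x)=(x_1,-1)$, which is monotone. For any positive continuous function $\phi$, the mapping $F=\phi G$ is pseudomonotone, and $K=\{(0,t)\mid t\ge0\}$. We choose $\phi$ so as to steer ALGORITHM C with $\gamma=1$.

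Let $x=(a,b)$, let $\lambda>0$, and put $c=(1-\lambda)a$ and $y=x-\lambda G(x)=(c,b+\lambda)$. Suppose that $1+ac>0$, and prescribe

$$\phi(x)=\lambda,\qquad\phi(y)=\lambda(1+a^2)/(1+ac).$$

Then $q(x,1)=1$, so $\beta=\bar\eta=1$, and (2.4) becomes

$$x^+=(a-\tau c,\ b+\tau),\qquad\tau=\lambda(1+ac)/(1+c^2).$$

We use two kinds of step.

- A short step, for $a>0$, has $\lambda=1/2$. Then $\tau=(a^2+2)/(a^2+4)\in(1/2,1)$, and the new first coordinate lies in $(a/2,3a/4)$.
- A long step, for $0<a<1$, has $\lambda=1+1/a$. Then $c=-1$, $\tau=(1-a^2)/(2a)$ and $x^+=(a+\tau,b+\tau)$.

Start at $(1,0)$; the choice of origin does not affect limiting directions. Repeated short steps drive $a(1+b)$ to zero. Before the $i$-th long step, take so many short steps that $a(1+b)\le1/(i+1)$ and that the trial point of the long step is higher than all earlier points.

The iterates and the trial points of short steps have positive first coordinates and strictly increasing second coordinates. The trial points of long steps have first coordinate $-1$ and distinct heights. So all the points $x^k,y^k$ are distinct, and they tend to infinity. Hence a positive smooth function $\phi$ takes all the prescribed values.

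For this $F$, the directions of the iterates that follow the long steps converge to $(1,1)/\sqrt2$, which is not in $K$. By Corollary 1 and Theorem 6, the directions of ALGORITHMS I and II converge to $(0,1)$.
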